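# Consistency thresholds for adaptive portmanteau tests of white noise with time-varying variance

Claude

*Autonomous unpublished manuscript*

*Abstract:* The adaptive portmanteau test of Patilea and Raïssi standardizes a $d$-dimensional series by the symmetric square root of its local variance before computing autocovariances. We study how ill-conditioned this variance may be if no serial correlation is to be lost. The test is applied to an observed series, with no fitted autoregressive part. The alternatives are stable and invertible VARMA processes whose local variance takes at most $K\le\infty$ values. Below a threshold on the condition number of the variance, the test is consistent against each alternative once enough lags are used. Above it, some alternative has zero Bahadur slope for every number of lags. Put $n=\min(d,K)$ and $g(x)=\{(\sqrt x+1)/(\sqrt x-1)\}^2$. For $n=2$ the threshold is exactly $g(2)=17+12\sqrt2$, and in dimension two no other choice of square root raises it. For $n\ge2$ it is at least $g(n+1)$, and it is at most $g(n)$ when $\sqrt n$ is the order of a Hadamard matrix. Consequently it equals $1+(4+o(1))/\sqrt n$ as $n\to\infty$.

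*Keywords:* Time-varying variance; Portmanteau tests; Consistency; Bahadur slope; Condition number.

## 1 Introduction

When the variance of a time series changes, it is natural to remove these changes before looking for serial correlation. Xu and Phillips (2008) introduced Adaptive Least Squares (ALS) estimation for univariate autoregressions in this setting, and Patilea and Raïssi (2010) extended it to vector autoregressions (VAR). Patilea and Raïssi (2011), hereafter PR, built two valid portmanteau tests. One uses the Ordinary Least Squares (OLS) residuals with corrected critical values. The other, the ALS test, uses residuals standardized by a kernel estimate of the variance. Related adaptive diagnostics appear in Raïssi (2012) and Zhu (2019).

The closest work to ours is Section 7 of PR. It compares the Bahadur slopes of these tests when white noise is tested against a VAR(1). The ALS slope computed there is always positive. It is at least as large as the OLS slope if the variance is a scalar function times the identity, and PR observe that this ranking need not persist for other variances. We know of no published result that says when the multivariate ALS test retains power against general linear alternatives.

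We answer this question in terms of the condition number of the local variance, in the same testing problem. The answer depends on the smaller of the dimension and the number of variance regimes, denoted by $n$. For two series with an arbitrary variance path, or for any number of series with one break, the critical condition number is $17+12\sqrt2\approx33.97$. For large $n$ it is $1+(4+o(1))/\sqrt n$. Thus a variance that stays very close to the identity can already conceal strong dependence in a large system.

The positive results rest on a winding number argument, a standard device for Riemann–Hilbert problems. It reduces a question about all lags to the invertibility of certain linear maps on matrices. For the examples in high dimension we borrow from Anderson and Deistler (2009) the idea that a generic tall transfer function has no zeros. The constant $3+2\sqrt2$, whose square is our first threshold, is known from the positivity of Jordan products (Strang, 1962).

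Section 2 gives the framework and the limits of the statistics under fixed alternatives. The thresholds are stated in Section 3. Section 4 treats a single break and other square roots, and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Asymptotic behavior of the standardized autocovariances

We write $A'$ for the transpose and $A^*$ for the conjugate transpose. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. For positive definite $A$, $\operatorname{cond}A$ is the ratio of its extreme eigenvalues. The mean of a function $F$ over the unit circle is $\langle F\rangle$. The observations are
$$X_t=\sum_{j\ge0}\psi_j\,S\{(t-j)/T\}^{1/2}\xi_{t-j},\qquad t=1,\dots,T.$$

**Assumption A1:** (i) The real $d\times d$ function $\Psi(z)=\sum_j\psi_jz^j$ is rational, and it is finite and nonsingular for $|z|\le1$.
(ii) $S(\cdot)$ is deterministic, uniformly positive definite, and Lipschitz on each of finitely many intervals that partition $(0,1]$. We put $S(r)=S(0+)$ for $r\le0$.
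(iii) The $\xi_t$ are i.i.d. and centered, with variance $I$ and finite eighth moments.

The usual normalization $\Psi(0)=I$ can be obtained by absorbing $\Psi(0)$ into $S$. The null hypothesis is that $\Psi$ is constant. An *alternative* is a pair $(\Psi,S)$ satisfying A1 with $\Psi$ nonconstant. The local autocovariances $\Gamma_r(h)$ are defined by
$$f_r(z)=\Psi(z)S(r)\Psi(z)^*=\sum_{h\in\mathbb Z}\Gamma_r(h)z^h,\qquad |z|=1 .$$
Put
$$\Sigma(r)=\Gamma_r(0),\qquad W(r)=\Sigma(r)^{-1/2},\qquad R(h)=\int_0^1W(r)\Gamma_r(h)W(r)'\,dr .$$

The local variance is estimated by $\check\Sigma_t=\sum_{i\ne t}w_{ti}X_iX_i'$. The weights sum to one and are proportional to $\mathcal K\{(t-i)/(Tb)\}$.

**Assumption A2:** $\mathcal K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$. The deterministic bandwidth satisfies $b\to0$ and $Tb^2\to\infty$.

For fixed $m$, the adaptive Box–Pierce statistic is
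$$Q_m^{ALS}=T\sum_{h=1}^m\Big\|\frac1T\sum_{t>h}\check\Sigma_t^{-1/2}X_tX_{t-h}'\check\Sigma_{t-h}^{-1/2}\Big\|_F^2 ,$$
and it is compared with a $\chi^2_{d^2m}$ quantile. Its infeasible version $Q_m^{GLS}$ uses $\Sigma(t/T)$ in place of $\check\Sigma_t$.

**Proposition 2.1.** *Under A1 and A2, both $Q_m^{ALS}/T$ and $Q_m^{GLS}/T$ converge in probability to $c_m=\sum_{h=1}^m\|R(h)\|_F^2$. If $c_m=0$, then $Q_m^{GLS}=O_p(1)$.*

The number $c_m$ is the Bahadur slope in the sense used by PR, that is, computed from the limiting null law. We call an alternative *invisible* if $R(h)=0$ for every $h\ge1$. Equivalently,
$$\int_0^1W(r)\Psi(z)S(r)\Psi(z)^*W(r)'\,dr=I\qquad\text{for all }|z|=1.\tag{2.1}$$

If an alternative is not invisible, the ALS test is consistent against it for every sufficiently large fixed $m$. If it is invisible, the slope is zero for every $m$, and the GLS test is inconsistent at small levels. For the feasible statistic we then claim only $Q_m^{ALS}=o_p(T)$, since smoothing bias may make it diverge at a slower rate.

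No alternative is invisible without standardization. Indeed, let $\bar S=\int_0^1S(r)dr$. If $\Psi\bar S\Psi^*$ equals a constant $C$ on the circle, then $\Psi^*=\bar S^{-1}\Psi^{-1}C$ has no negative powers of $z$, so $\Psi$ is constant. Hence at an invisible alternative the ALS test has Bahadur efficiency zero relative to the OLS test, for all large $m$.

## 3 Consistency thresholds

Let $d\ge2$ and $2\le K\le\infty$. Define $\kappa(d,K)$ as the infimum of $\sup_r\operatorname{cond}\Sigma(r)$ over the invisible alternatives of dimension $d$ for which $\Sigma(\cdot)$ takes at most $K$ values. The case $K=\infty$ imposes no restriction beyond A1. For $x>1$ put
$$g(x)=\left(\frac{\sqrt x+1}{\sqrt x-1}\right)^2 .$$
Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows.

**Theorem 3.1.** *Let $n=\min(d,K)$.*

*(a) If $n=2$, then $\kappa(d,K)=g(2)=17+12\sqrt2$.*

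*(b) For every $n\ge2$, $\kappa(d,K)\ge g(n+1)$.*

*(c) If a Hadamard matrix of order $q\ge2$ exists and $q^2\le n$, then $\kappa(d,K)\le g(q^2)$.*

*In particular, $\kappa(d,K)=1+(4+o(1))/\sqrt n$ as $n\to\infty$.*

The bounds are close even for moderate $n$:

| $n$ | 4 | 16 | 64 | 400 |
|---|---|---|---|---|
| lower bound | 6.85 | 2.69 | 1.646 | 1.2213 |
| upper bound | 9 | 2.78 | 1.654 | 1.2217 |

The lower bounds place no restriction on the VARMA orders or on the strength of the dependence. They involve only $\Sigma(\cdot)$, which the ALS procedure already estimates. They can also be applied to $MX_t$ for a fixed invertible $M$, for instance after a change of units.

**Example 3.1.** Let $(a_t)$ be scalar white noise of unit variance and let $1<c<\sqrt3$. Consider
$$X_{1t}=3a_t+ca_{t-1},\qquad X_{2t}=\pm(ca_t+a_{t-1}),$$
where the sign changes at mid-sample. The square roots of the two variances are
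$$G_\pm=\begin{pmatrix}3&\pm c\\ \pm c&1\end{pmatrix}.$$
The standardized series is $(a_t,\pm a_{t-1})'$, so its lag-one cross-correlation cancels between the two halves. The second moving average is invertible precisely because $c>1$, and $\operatorname{cond}G_\pm^2\to17+12\sqrt2$ as $c\downarrow1$. This model has a singular innovation variance and so violates A1(ii). Proposition 4.1 below gives alternatives that satisfy A1 and have the same two variances.

The construction for part (c) also starts from singular innovation variances. Step 1 of its proof gives a moving average of order $d-1$ that satisfies (2.1). Its standardized components have lag-one cross-correlations $\pm1$ within each regime. Adding $\eta I$ to the innovation variances gives an alternative satisfying A1, with $\sup_mc_m=O(\eta^2)$ and with unchanged limiting OLS autocorrelations. The very long lags in the later steps serve only to turn this $O(\eta^2)$ into an exact zero.

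## 4 A single break and other square roots

PR mention that the symmetric root may be replaced by others, such as the Cholesky factor. In this section $W(r)$ is therefore any real matrix with $W(r)\Sigma(r)W(r)'=I$, and invisibility is still defined by (2.1).

**Proposition 4.1.** *Let $W_1,W_2$ be real invertible $d\times d$ matrices and put $\Omega=W_1'W_2+W_2'W_1$.*

*(i) If $\Omega$ is definite, there is no invisible alternative with $W(\cdot)\in\{W_1,W_2\}$.*

*(ii) If $d=2$ and $\Omega$ has eigenvalues of both signs, there is an invisible VARMA(1,1) alternative with one break, at a suitable date, whose standardizing matrices are $W_1$ and $W_2$.*

By part (i), a break between two commuting variances is harmless for the symmetric root, however large it is. Part (ii) leads to the following optimality property of that root.

**Theorem 4.1.** *Let $d=2$, and let $\Sigma\mapsto W(\Sigma)$ be any rule, continuous or not, such that $W(\Sigma)\Sigma W(\Sigma)'=I$. For every $\kappa>17+12\sqrt2$, there is a VARMA(1,1) alternative with one break and $\sup_r\operatorname{cond}\Sigma(r)\le\kappa$ that is invisible for this rule.*

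## 5 Conclusion

We have found the range of condition numbers over which the adaptive portmanteau test has a positive slope, for enough lags, against every stable and invertible VARMA alternative. The range is exact for two series or two regimes, and its width is asymptotically $4/\sqrt n$. The exact thresholds for $n\ge3$ remain open, as does the case of residuals from a fitted VAR($p$) with $p\ge1$.

The loss is caused by standardizing both factors of $X_tX_{t-h}'$. The Gaussian score products $\Sigma(t/T)^{-1}X_tX_{t-h}'$ have no such threshold. To see this, put $B=I-\Psi(0)\Psi^{-1}$, which has only positive powers of $z$. The function $(I-B)f_r$ has none. Under any alternative, therefore,
$$\langle\operatorname{tr}B^*\Sigma(r)^{-1}f_r\rangle=\langle\operatorname{tr}B^*\Sigma(r)^{-1}Bf_r\rangle>0,$$
and so $\int_0^1\Sigma(r)^{-1}\Gamma_r(h)dr\ne0$ for some $h\ge1$.

## 6 Appendix A: Proofs

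**Proof of Proposition 2.1.** Let $Z_t$ be an entry of $X_tX_{t-h}'$. Replacing $\xi_{t-j}$ by an independent copy changes $Z_t$ by $O(\|\psi_j\|+\|\psi_{j-h}\|)$ in $L^4$, where $\psi_j=0$ for $j<0$. This bound is summable in $j$. Decompose $Z_t-EZ_t$ into its martingale projections, as in Wu (2005). The inequalities of Burkholder and Minkowski then give, for deterministic $a_t$,
$$\Big\|\sum_ta_t(Z_t-EZ_t)\Big\|_{L^4}\le C\Big(\sum_ta_t^2\Big)^{1/2}.\tag{6.1}$$
The functions $S$ and $W$ have bounded variation and $\psi_j$ decays geometrically. Hence $\sum_t\|EX_tX_{t-h}'-\Gamma_{t/T}(h)\|=O(1)$, and the GLS autocovariance at lag $h$ has mean $R(h)+O(1/T)$. By (6.1) it equals $R(h)+O_p(T^{-1/2})$. This proves the statements on $Q_m^{GLS}$.

Since $\max_{t,i}w_{ti}=O(1/(Tb))$, inequality (6.1) also gives
$$E\max_t\|\check\Sigma_t-E\check\Sigma_t\|^4=O\{T(Tb)^{-2}\}=o(1).$$
The matrices $E\check\Sigma_t$ are bounded and uniformly positive definite, and $E\check\Sigma_{\lceil Tr\rceil}\to\Sigma(r)$ at continuity points. Thus $\max_t\|\check\Sigma_t^{-1/2}\|=O_p(1)$ and $T^{-1}\sum_t\|\check\Sigma_t^{-1/2}-W(t/T)\|^2=o_p(1)$. By the Cauchy–Schwarz inequality, the ALS and GLS autocovariances differ by $o_p(1)$. $\square$

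### 6.1 Variances that conceal no alternative

Call a set $\mathcal W$ of real invertible matrices *safe* if the linear map
$$\mathcal L(B)=\sum_kW_kBW_k^{-1}F_k,\qquad B\in\mathbb C^{d\times d},\tag{6.2}$$
is injective for all finite families $W_k\in\mathcal W$ and all Hermitian positive definite $F_k$ with $\sum_kF_k=I$. Multiplying a $W_k$ by a nonzero scalar does not change $\mathcal L$.

**Lemma 6.1.** *Suppose that A1 and (2.1) hold and that the range of $W(\cdot)$ is safe. Then $\Psi$ is constant.*

**Proof.** The maps (6.2) form a convex set $\mathcal C$ of invertible maps. For $|z|=1$ put
$$F_r(z)=W(r)f_r(z)W(r)',\qquad \mathcal L_z(B)=\int_0^1W(r)BW(r)^{-1}F_r(z)\,dr .$$
Without the constraint $\sum_kF_k=I$, the pairs $(\mathcal L,\sum_kF_k)$ form a convex cone. In finite dimension, the mean of a function with values in a convex set belongs to that set. Since $\int F_r(z)dr=I$, it follows that $\mathcal L_z\in\mathcal C$. The loop $z\mapsto\mathcal L_z$ is contractible in $\mathcal C$, so $\det\mathcal L_z$ has winding number zero about the origin.

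For $|z|\le1$ define the linear map
$$\mathcal A_z(M)=\int_0^1W(r)\,M\,S(r)\Psi(z)^*W(r)'\,dr .\tag{6.3}$$
Its matrix is antiholomorphic in $z$. On the circle $\mathcal A_z(B\Psi(z))=\mathcal L_z(B)$, and hence
$$\det\mathcal A_z\,\{\det\Psi(z)\}^d=\det\mathcal L_z .$$
By A1(i), $\det\Psi$ has winding number zero, and therefore so does $\det\mathcal A_z$. By the argument principle, $\mathcal A_z$ is invertible on the closed disc.

Equation (2.1) says that $\Psi(z)=\mathcal A_z^{-1}(I)$ on the circle. The left side is holomorphic in the disc and the right side is antiholomorphic. Comparing Fourier coefficients shows that $\Psi$ is constant. $\square$

We shall use the following elementary fact. If $\sup_r\operatorname{cond}\Sigma(r)<g(x)$, there is an $\varepsilon<x^{-1/2}$ such that each $\Sigma(r)^{-1/2}$ is a positive multiple of
$$I+\Delta,\qquad \Delta=\Delta',\quad\|\Delta\|\le\varepsilon.\tag{6.4}$$

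**Lemma 6.2.** *A set of at most $K$ matrices of the form (6.4) is safe if $(n+1)\varepsilon^2<1$, where $n=\min(d,K)$.*

**Proof.** Merge the terms of (6.2) that have the same $W_k=I+\Delta_k$. Since $\|F_k\|\le\min(1,\operatorname{tr}F_k)$, we then have $\sum_k\|F_k\|\le n$. Form the block rows $P=[F_k^{1/2}]_k$ and $Q=[Q_k]_k$, where $Q_k=W_k^{-1}F_k^{1/2}$. Note that $PP^*=I$.

The matrices $E_k=I-(1-\varepsilon^2)W_k^{-1}$ have norm at most $\varepsilon$. Therefore
$$\|P-(1-\varepsilon^2)Q\|^2=\Big\|\sum_kE_kF_kE_k\Big\|\le n\varepsilon^2<1 .$$
It follows that $Q$ has rank $d$, and that each unit vector in the row space of $P$ is within $\varepsilon\sqrt n$ of the row space of $Q$. The largest principal angle between two subspaces of equal dimension is symmetric in the two subspaces. Hence, for every $B$,
$$\|BQ(I-P^*P)\|_F^2\le n\varepsilon^2\|BQ\|_F^2 .$$

Now $\mathcal L(B)=BQP^*+[\Delta_kBQ_k]_kP^*$. If $\mathcal L(B)=0$, then
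$$\|BQP^*P\|_F^2=\|BQP^*\|_F^2\le\varepsilon^2\|BQ\|_F^2 .$$
Adding the last two displays gives $\|BQ\|_F^2\le(n+1)\varepsilon^2\|BQ\|_F^2$. Thus $BQ=0$, and so $B=0$. $\square$

**Lemma 6.3.** *The set of real positive definite $2\times2$ matrices with condition number below $3+2\sqrt2$ is safe.*

**Proof.** Since $\mathcal L(I)=I$, it suffices to show that $\mathcal L(B)$ is not a multiple of $I$ when $B\ne0$ has trace zero. Let
$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\sigma_3\sigma_1 .$$
Write $B=A+cJ$ with $A=a\sigma_3+b\sigma_1$ and $a,b,c\in\mathbb C$. With $\operatorname{Re}$ taken entrywise, put
$$C=A+2cJ,\qquad Z=\operatorname{Re}(\bar cAJ)+\tfrac12(\bar AA-A\bar A).$$
Both matrices have trace zero, and $Z$ is Hermitian. We claim that
$$M=\operatorname{Herm}(C^*WBW^{-1})-Z$$
is positive definite for every $W$ in the set, where $\operatorname{Herm}$ denotes the Hermitian part. The claim gives $\operatorname{Re}\operatorname{tr}C^*\mathcal L(B)>\sum_k\operatorname{tr}ZF_k=0$, which proves the lemma.

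The definitions of $C$ and $Z$ commute with conjugation by rotations, so we may take $W=\operatorname{diag}(k,1)$. Put $\gamma=(k+k^{-1})/2<3$ and $s=(k-k^{-1})/2$. Then
$$WBW^{-1}=a\sigma_3+(\gamma b+sc)\sigma_1+(sb+\gamma c)J,$$
$$Z=\operatorname{Re}(\bar ac)\sigma_1-\operatorname{Re}(\bar bc)\sigma_3+2\operatorname{Im}(\bar ab)\,\mathrm iJ .$$
Multiplying out gives
$$M=(|a|^2+u)I-v\sigma_3+\operatorname{Re}(\bar aw)\sigma_1+\frac{k-1}{k+1}\operatorname{Im}(\bar aw)\,\mathrm iJ,$$
where $w=sb+(\gamma+1)c$ and
$$u=\gamma(|b|^2+2|c|^2)+3s\operatorname{Re}\bar bc,\qquad v=s(|b|^2+2|c|^2)+(3\gamma-1)\operatorname{Re}\bar bc .$$
The matrices $\sigma_1,\sigma_3,\mathrm iJ$ are anticommuting Hermitian involutions. Hence
$$\lambda_{\min}(M)\ge|a|^2+u-(v^2+|a|^2|w|^2)^{1/2}.$$

Completing squares yields $u\pm v=|\ell_\pm|^2+(3-\gamma)|b|^2/4$, with
$$\ell_+=\sqrt{2/k}\,\{kc+(3k-1)b/4\},\qquad \ell_-=\sqrt{2/k}\,\{c+(k-3)b/4\}.$$
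Moreover $w=\theta(\ell_++\ell_-)$, where $\theta^2=(\gamma+1)/4<1$. Put $\alpha=\sqrt{u+v}$ and $\beta=\sqrt{u-v}$. Then $u\ge0$ and $|w|\le\theta(\alpha+\beta)$, so that
$$(|a|^2+u)^2-v^2-|a|^2|w|^2\ge(|a|^2-\alpha\beta)^2+(1-\theta^2)|a|^2(\alpha+\beta)^2 .$$
If $(b,c)\ne0$, then $\alpha,\beta>0$. If $(b,c)=0$, then $\alpha=\beta=0$ and $a\ne0$. In both cases the right side is positive, and the claim follows. $\square$

### 6.2 Two regimes

**Proof of Proposition 4.1.** A linear change of the observations reduces the problem to $W_1=I$ and $W_2=L$, where $L$ is the original $W_2W_1^{-1}$. The matrix $L+L'$ is congruent to $\Omega$. We may also conjugate $L$ by an orthogonal matrix. Finally, we may multiply $L$ by a nonzero scalar, provided we rescale the innovation variance of the second regime.

(i) Take $L+L'$ positive definite. By Lemma 6.1 it suffices to show that $\{I,L\}$ is safe. The map (6.2) is clearly injective if only one of the two matrices occurs. Otherwise $\mathcal L(B)=0$ reads
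$$L^{-1}B+BL^{-1}P=0,$$
where $P=F_2F_1^{-1}=F_1^{-1}-I$ is positive definite. Both $L^{-1}$ and $P^{1/2}L^{-1}P^{1/2}$ have positive definite Hermitian parts. Thus the spectra of $L^{-1}$ and $L^{-1}P$ lie in the open right half-plane, and this Sylvester equation forces $B=0$.

(ii) The required variances are $\Sigma_1=I$ and $\Sigma_2=(L'L)^{-1}$.

Suppose first that $\det L<0$, so that $L$ has eigenvalues $\lambda_1>0>\lambda_2$. Take $B=ab'\ne0$ with $La=\lambda_1a$ and $b'L=\lambda_2b'$. Then $B^2=0$ and $LBL^{-1}=(\lambda_1/\lambda_2)B$. Put $\Psi(z)=I+Bz$ and $S_k=\Sigma_k-B\Sigma_kB'$, which is positive definite if $B$ is small. The standardized autocovariances of the two regimes are $B$ and $(\lambda_1/\lambda_2)B$ at lag one, and they vanish at higher lags. A suitable break date makes them cancel.

Now let $\det L>0$. By the reductions above we may assume
$$L=\begin{pmatrix}l&\mu\\ \nu&l\end{pmatrix},\qquad l\ge0,\quad l^2-\mu\nu=1,\quad|\mu+\nu|>2l .$$
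Let $O=\operatorname{diag}(1,-1)$. Then $LOL=O$, and hence $(I+L)OL=O(I+L)$. The matrix $I+L$ is invertible. Its rows are proportional to $(1,\alpha)$ and $(\beta,1)$, where $\alpha=\mu/(1+l)$ and $\beta=\nu/(1+l)$. We have
$$(1-\alpha^2)(1-\beta^2)=\{4l^2-(\mu+\nu)^2\}/(1+l)^2<0 .$$
After exchanging the coordinates if necessary, $|\alpha|<1<|\beta|$. Rescaling the rows of $I+L$ therefore gives
$$V=\begin{pmatrix}1&\alpha_1\\1&\alpha_2\end{pmatrix},\qquad\alpha_1\ne\alpha_2,\quad|\alpha_i|<1,\quad OL=V^{-1}OV .$$

Let $w=(z+w_0)/(1+w_0z)$ with $-1<w_0<1$. For real $a,b,\eta$ define
$$\Phi(z)=\begin{pmatrix}n_1^{-1}&0\\0&n_2^{-1}\end{pmatrix}\begin{pmatrix}1&\eta aw\\ w-\eta^2b&\eta(1+bw)\end{pmatrix},$$
where $n_1=(1+\eta^2a^2)^{1/2}$ and $n_2=\{(1+\eta^2)(1+\eta^2b^2)\}^{1/2}$. On the circle $|w|=1$, so $\Phi\Phi^*$ has unit diagonal. Its $(2,1)$ entry is
$$\{w+\eta^2a\bar w+\eta^2b(a-1)\}/(n_1n_2).$$
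Since $\langle w\rangle=w_0$, the choice $w_0=\eta^2b(1-a)/(1+\eta^2a)$ gives $\langle\Phi\Phi^*\rangle=I$.

Put $t_i=\alpha_in_1/n_2$ and consider the equations
$$(1-\eta^2bt_i)(a+bt_i)=t_i^2,\qquad i=1,2 .$$
At $\eta=0$ they form the nonsingular linear system $a+b\alpha_i=\alpha_i^2$. By the implicit function theorem they have a bounded solution $(a,b)$ for small $\eta>0$, and then $|w_0|<1$. For this solution, row $i$ of $V\Phi$ equals
$$(1+\theta_iw)\,(1-\eta^2bt_i,\ \eta t_i)/n_1,\qquad\theta_i=t_i/(1-\eta^2bt_i).$$
Thus $V\Phi=\operatorname{diag}(1+\theta_iw)\,C$ with $C$ constant and $\det C=\eta(t_2-t_1)/n_1^2\ne0$. For small $\eta$ the $\theta_i$ are distinct and lie in $(-1,1)$. Define
$$\Psi=V^{-1}\operatorname{diag}(1+\theta_iw)V,\qquad S_1=(V^{-1}C)(V^{-1}C)',\qquad S_2=(OL)S_1(OL)' .$$
This is a nonconstant VARMA(1,1) filter satisfying A1, and it commutes with $OL$. The standardized spectral densities of the two regimes are $\Phi\Phi^*$ and $O\Phi\Phi^*O$. Each has mean $I$, so the variances are the required ones. Their average is identically $I$, so (2.1) holds when the break is at mid-sample. $\square$

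**Proof of Theorem 4.1.** Choose $\varepsilon\in(2^{-1/2},1)$ with $\{(1+\varepsilon)/(1-\varepsilon)\}^2\le\kappa$. Identify $\mathbb R^2$ with $\mathbb C$. The maps $A_jy=y+\varepsilon\,\mathrm i^j\bar y$, $j=0,\dots,4$, are symmetric with eigenvalues $1\pm\varepsilon$, and $A_4=A_0$. To the variance $A_j^{-2}$ the rule assigns a matrix $W_j=U_jA_j$ with $U_j$ orthogonal. By Proposition 4.1(ii), it suffices to find $j,k$ such that $(W_jy)'W_ky$ takes both signs. Suppose there is no such pair.

The $U_j$ then have the same determinant, since otherwise some $W_kW_j^{-1}$ has real eigenvalues of both signs. After a common reflection we may assume that $U_j$ is a rotation by an angle $\phi_j$. With $\zeta=\bar y/y$, the angle from $W_jy$ to $W_ky$ is
$$\phi_k-\phi_j+\arg(1+\varepsilon\,\mathrm i^k\zeta)-\arg(1+\varepsilon\,\mathrm i^j\zeta).\tag{6.5}$$
As $\zeta$ runs over the circle, (6.5) stays in a translate of $[-\pi/2,\pi/2]$ by a multiple of $\pi$. Change $\phi_1,\dots,\phi_4$ successively by multiples of $\pi$, so that it stays in $[-\pi/2,\pi/2]$ whenever $k=j+1$. The increments $\delta_j=\phi_{j+1}-\phi_j$ then sum to a multiple of $\pi$.

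Take $k=j+1$. At $\mathrm i^j\zeta=e^{3\pi\mathrm i/4}$, the last two terms of (6.5) sum to less than $-\pi/2$, because $\varepsilon>2^{-1/2}$. At $\mathrm i^j\zeta=e^{-\pi\mathrm i/4}$, they sum to more than $2\arctan(1/3)>\pi/6$. Hence $0<\delta_j<\pi/3$, and so $\sum_j\delta_j=\pi$.

It follows that $\phi_{j+2}-\phi_j\in[\pi/2,2\pi/3)$ for $j=0$ or $j=2$. For $k=j+2$, the last two terms of (6.5) take the values $\pm2\arctan\varepsilon$, and $2\arctan\varepsilon>\pi/3$. The range of (6.5) thus contains $\pi/2$ in its interior, a contradiction. $\square$

### 6.3 Proof of Theorem 3.1

**Parts (a) and (b).** Part (b) follows from Lemmas 6.1 and 6.2. For $d=2$, the lower bound in (a) follows from Lemmas 6.1 and 6.3. For $K=2$, use (6.4) with $\varepsilon<2^{-1/2}$. For real $y\ne0$, each of $W_1y$ and $W_2y$ makes an angle of at most $\arcsin\varepsilon<\pi/4$ with $y$. Hence $(W_1y)'W_2y>0$, and Proposition 4.1(i) applies.

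Appending an independent white noise coordinate with variance $\lambda_{\min}\{\Sigma(r)\}$ preserves invisibility, the condition number and the number of regimes. So $\kappa(d,K)$ is nonincreasing in both arguments. The upper bound in (a) now follows from Theorem 4.1 applied to the symmetric root.

**Part (c).** By monotonicity we may take $d=K=q^2$. All indices run over $0,\dots,d-1$, and $e_k$ denotes a coordinate vector.

We need a Hadamard matrix of order $d$ with constant row sums, and we recall a classical construction. Let $H_0$ be a Hadamard matrix of order $q$ and put $s=\operatorname{vec}H_0'$. Then $(H_0\otimes H_0)s=qs$. Thus $H=\operatorname{diag}(s)(H_0\otimes H_0)\operatorname{diag}(s)$ is a Hadamard matrix with all row sums equal to $q$.

Let $D_k$ be the diagonal matrix formed from column $k$ of $H$, and put
$$v(z)=(1,z,\dots,z^{d-1})',\qquad G_k^0=I-D_k/q .$$
Then $\sum_kG_k^0D_k=0$ and $\operatorname{cond}\{(G_k^0)^2\}\le g(d)$. For a tuple $G=(G_k)$ of symmetric matrices, let $\Psi_G(z)$ be the matrix with columns $G_kD_kv(z)$.

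*Step 1: there are real tuples $G$, arbitrarily close to $G^0$, such that $\det\Psi_G$ has no zero in the closed disc.*

Let $\mathcal G$ be the complex vector space of symmetric tuples with $\sum_kG_kD_k=0$. For $G\in\mathcal G$ the columns of $\Psi_G$ sum to zero. Write $\Psi_G(\infty)$ for the coefficient of $z^{d-1}$. We first show that, outside a proper algebraic subset of $\mathcal G$,
$$\operatorname{rank}\Psi_G(z)=d-1\qquad\text{for all }z\in\mathbb C\cup\{\infty\}.\tag{6.6}$$

Fix $z\ne0,\infty$. Every matrix $M$ whose columns sum to zero equals $\Psi_G(z)$ for some $G\in\mathcal G$: take $G_k$ diagonal with entries $H_{ik}M_{ik}z^{-i}$. These $M$ may be identified with $d\times(d-1)$ matrices, and those of rank at most $d-2$ have codimension two. The pairs $(z,G)$ that violate (6.6) with $z\ne0,\infty$ therefore form a variety of dimension at most $\dim\mathcal G-1$. Its projection lies in a proper algebraic subset of $\mathcal G$.

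For $z=0$ or $z=\infty$, it suffices to exhibit one tuple of rank $d-1$. Put $j=0$ or $j=d-1$ respectively. Let $\sigma$ be a permutation of the indices $i\ne j$ with no fixed point. Set $(G_k)_{ij}=(G_k)_{ji}=H_{\sigma(i)k}$ for $i\ne j$, and set the other entries to zero. Orthogonality of the rows of $H$ gives $G\in\mathcal G$. The coefficient of $z^j$ in $\Psi_G$ has the $d-1$ orthogonal rows $(H_{\sigma(i)k}H_{jk})_k$, as required.

Since $\mathcal G$ is defined by real equations, we can now fix a real $G\in\mathcal G$ near $G^0$ that satisfies (6.6). Let $\Psi^\circ$ consist of columns $1,\dots,d-1$ of $\Psi_G$. It has full column rank everywhere, including at infinity. Consider the linear map
$$u\mapsto\det[u,\Psi^\circ]$$
on real vector polynomials of degree at most $d-1$. Its domain has dimension $d^2$. Its values lie in the polynomials of degree at most $d(d-1)$, a space of dimension $d^2-d+1$.

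An element of the kernel has the form $\Psi^\circ c$ with $c$ rational. Full rank at finite points implies that $c$ is a polynomial, and full rank at infinity implies that it is constant. The kernel thus has dimension $d-1$, so the map is onto. Choose a real matrix $M$ with $\det[Mv,\Psi^\circ]=1$.

Define symmetric matrices $\dot G_k$ by
$$(\dot G_k)_{ij}=(M_{ij}H_{jk}+M_{ji}H_{ik})/d\quad(i\ne j),\qquad(\dot G_k)_{ii}=M_{ii}H_{ik}/d .$$
Then $\sum_k\dot G_kD_k=M$, so the columns of $\Psi_{G+\delta\dot G}$ sum to $\delta Mv$. Consequently $\det\Psi_{G+\delta\dot G}=\delta\{1+O(\delta)\}$, uniformly on the closed disc. A small $\delta\ne0$ completes Step 1.

From now on $G$ denotes this last tuple, chosen close enough to $G^0$ that every $G_k$ is positive definite. With $S_k=e_ke_k'$ on $d$ intervals of equal length, the filter $\Psi_G$ has local variances $G_k^2$. It satisfies (2.1), because $\sum_kD_kvv^*D_k=dI$ on the circle. It remains to make the $S_k$ positive definite while keeping (2.1) exact.

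*Step 2: a nearby solution at which the implicit function theorem applies.*

Let $U$ be a real orthogonal matrix close to $I$ with no zero entry. The integers
$$E(i,j)=5^di+5^j-5^i$$
are nonnegative and distinct. Let $Y_1(z)$ have entries
$$(Y_1)_{ik}=\sum_jU_{ij}H_{jk}z^{E(i,j)} .$$
On the circle $Y_1=\operatorname{diag}(z^{5^di-5^i})\,U\operatorname{diag}(z^{5^j})H$, so $Y_1Y_1^*=dI$. Since the exponents are distinct, the columns $y_k$ of $Y_1$ satisfy $\langle y_ky_k^*\rangle=I$.

For any matrix function $Y$ with columns $y_k$, write $\Psi[Y]$ for the matrix with columns $G_ky_k$. When $U=I$ we have $\Psi[Y_1](z)=\Psi_G(z^{5^d})$. For $U$ close enough to $I$, the matrix $\Psi[Y_1]$ is therefore nonconstant and nonsingular on the closed disc.

Let $\mathcal H$ be the Banach space of $d\times d$ power series with real, absolutely summable coefficients. Let $\mathcal E$ be the space of Hermitian functions on the circle with real, absolutely summable Fourier coefficients. For $Y\in\mathcal H$ and real $\eta$ put
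$$F_k=y_ky_k^*+\eta\,G_k^{-1}\Psi[Y]\Psi[Y]^*G_k^{-1},$$
$$\mathcal F(\eta,Y)=\Big(\sum_kF_k,\ \langle F_1\rangle^\circ,\dots,\langle F_{d-1}\rangle^\circ\Big),$$
where $A^\circ=A-d^{-1}(\operatorname{tr}A)I$. The map $\mathcal F$ is smooth. Its first component lies in $\mathcal E$, and the others are real symmetric matrices of trace zero. We have $\mathcal F(0,Y_1)=(dI,0,\dots,0)$.

We claim that the derivative in $Y$ at this point has a bounded right inverse. In the direction $AY_1$, the first component has derivative $d(A+A^*)$. Each element of $\mathcal E$ is obtained in this way from some $A\in\mathcal H$, which can be chosen linearly and boundedly. It thus suffices to show that the remaining finitely many components can be given arbitrary derivatives by real Laurent polynomials $A$ with $A+A^*=0$ and $AY_1\in\mathcal H$.

Suppose not. Then there are symmetric matrices $\Lambda_k$ of trace zero, not all zero and with $\Lambda_0=0$, such that
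$$\sum_k\langle y_k^*\Lambda_kAy_k\rangle=0\tag{6.7}$$
for all such $A$. Fix indices $l<i$ and $p\ne0$, and put $\nu=E(i,0)-E(l,p)$. Then $\nu$ is positive and at most $E(i,0)$, the smallest exponent in row $i$ of $Y_1$. We use two consequences of the uniqueness of base-five expansions.

* The equation $E(i,j)-E(l',j')=\nu$ forces $l'=l$ and $5^j+5^p=1+5^{j'}$. Hence $(j,j')=(0,p)$.
* The equation $E(i,j)-E(l',j')=-\nu$ forces $l'=2i-l$ and $5^j+1+5^l+5^{l'}=2\cdot5^i+5^{j'}+5^p$. This is impossible, since $0$, $l$ and $l'$ all differ from $i$.

With $A=(z^\nu-z^{-\nu})e_ie_i'$, equation (6.7) therefore reduces to
$$U_{i0}U_{lp}\sum_k(\Lambda_k)_{li}H_{0k}H_{pk}=0 .$$
The vectors $(H_{0k}H_{pk})_k$, $p\ne0$, span the orthogonal complement of the constant vectors. So $(\Lambda_k)_{li}$ does not depend on $k$, and it vanishes because $\Lambda_0=0$. All the $\Lambda_k$ are thus diagonal.

Next take $l=0$ and $A=z^\nu e_ie_0'-z^{-\nu}e_0e_i'$. Equation (6.7) becomes
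$$U_{i0}U_{0p}\sum_k\{(\Lambda_k)_{ii}-(\Lambda_k)_{00}\}H_{0k}H_{pk}=0 .$$
The same reasoning shows that each $\Lambda_k$ is a multiple of $I$, and hence zero. This contradiction proves the claim.

*Step 3: positive definite innovation variances.*

By the implicit function theorem, for small $\eta>0$ there is a $Y\in\mathcal H$ close to $Y_1$ with $\mathcal F(\eta,Y)=(dI,0,\dots,0)$. Then $\sum_kF_k=dI$, and $\langle F_k\rangle=\tau_kI$ for $k\ge1$. The sum shows that the same is true for $k=0$. The $\tau_k$ are close to one and sum to $d$.

Put $\Psi=\Psi[Y]$, which is nonconstant and nonsingular on the closed disc. Let $S(r)$ equal
$$S_k=(e_ke_k'+\eta I)/\tau_k$$
on an interval of length $\tau_k/d$. Since $\Psi S_k\Psi^*=G_kF_kG_k/\tau_k$, the local variance on this interval is exactly $G_k^2$. The left side of (2.1) is therefore $d^{-1}\sum_kF_k=I$.

We must still check that $\Psi$ is rational. At $(\eta,Y)=(0,Y_1)$, the map (6.3) is
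$$\mathcal A_z(M)=d^{-1}[G_k^{-1}Me_k]_k\,Y_1(z)^*,$$
which is invertible on the circle. It remains so for small $\eta$. The function $\zeta\mapsto\mathcal A_{1/\bar\zeta}^{-1}(I)$ is then meromorphic outside the closed disc, including at infinity. It extends continuously to the circle, where it equals $\Psi$ by (2.1). By Morera's theorem $\Psi$ extends meromorphically to the Riemann sphere, so it is rational.

We have obtained an invisible alternative with $d$ regimes. Since $G$ can be taken arbitrarily close to $G^0$, part (c) follows.

**The asymptotic formula.** A Hadamard matrix of order $\ell+1$ exists for every prime $\ell\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for arithmetic progressions, part (c) applies with $q=(1-o(1))\sqrt n$. Since $g(x)=1+4x^{-1/2}+O(1/x)$, the formula follows from (b) and (c). $\square$
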